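\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Dynamic Event-Triggered Consensus Theorem for Matrix-weighted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Pan, Shao, Li and Liu. The theorem concerns undirected, structurally balanced matrix-weighted networks whose Laplacian null space is the bipartite consensus subspace. It states that a dynamic triggering rule, subject to a local condition on its parameters, achieves bipartite consensus without Zeno behavior. We differentiate the usual Lyapunov function by means of the polarization identity instead of Young's inequality. The term that gives exponential decay then appears directly, and the comparison between true and broadcast disagreement in the original proof is no longer needed. The shorter proof at least doubles the guaranteed decay rate and admits the threshold value $\sigma_i=1$. It also gives exponential leader-follower consensus when a common constant input is attached consistently with the structural balance, through weights whose absolute values have a positive definite sum.
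\end{abstract}

\section{Introduction}

Consensus protocols allow a group of agents to agree using only local interactions \cite{olfati}. When the states are vectors, an edge may couple different coordinates, and its weight is then a matrix. Such matrix-weighted networks were studied by \citet{trinh}. \citet{panbip} allowed negative semi-definite weights and extended to them the bipartite consensus of \citet{altafini}. Since a weight may be singular, the outcome is decided by the null space of the Laplacian and not by the graph alone.

Event-triggered protocols replace continuous communication by occasional broadcasts. Static triggering rules for first-order agents were developed by \citet{dimarogonas}, \citet{kia} and \citet{nowzari}; see \cite{survey} for a survey. \citet{girard} introduced rules with an internal dynamic variable, and analyzed them by adding that variable to the Lyapunov function. \citet{yi} carried this idea over to consensus on scalar-weighted networks, where the positivity of the variable excludes Zeno behavior. A different dynamic rule, with a designable minimum inter-event time, is due to \citet{berneburg}.

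\citet{pan} extended the rule of \cite{yi} to signed matrix-weighted networks. The proof of their main result, \cite[Theorem 1]{pan}, follows the scalar one. Young's inequality first bounds the Lyapunov derivative in terms of the disagreement $\widehat x^TL\widehat x$ of the \emph{broadcast} states. A second estimate, which uses the triggering rule again, compares this with the disagreement $x^TLx$ of the \emph{true} states, and a constant is tuned to absorb the resulting error. Zeno behavior is then excluded by contradiction with the help of an auxiliary triggering rule. Their leader-follower theorem has a separate convergence argument, which is also used for saturated actuators in \cite{pansat}.

This paper shows that the comparison between broadcast and true states is unnecessary. With $e=\widehat x-x$, the symmetry of $L$ gives the polarization identity
\begin{equation}\label{eq:polar}
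-2x^TL\widehat x=-x^TLx+\bigl(e^TLe-\widehat x^TL\widehat x\bigr).
\end{equation}
The first term on the right gives exponential decay, and the bracket is what the triggering rule controls. Under the hypotheses of \cite[Theorem 1]{pan}, convergence then follows from one differential inequality, and the absence of Zeno behavior from one chain of inequalities. The same argument proves \cite[Theorem 2]{pan}, with an exponential rate. There the identical inputs must lie on one side of the balanced bipartition, a convention that is implicit in \cite{pan} and without which the statement is false.

The triggering rules and Lyapunov functions below are those of \cite{pan}. The estimates for the auxiliary variables, and their use against Zeno behavior, come from \cite{girard,yi,pan}. The identity \eqref{eq:polar} is classical. As we recall, it is also used in \cite{kia}, together with the scalar form of Lemma~\ref{lem:L}, for a static rule with a constant offset. Our contribution is to observe that it removes the comparison step from the analysis of the dynamic rule.

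We collect notation and one lemma in \S2. The leaderless and leader-follower theorems are proved in \S3 and \S4. Two examples are worked out in \S5, and \S6 concludes.

\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a nonzero symmetric matrix $M$, let $\sgn(M)=1$ if $M\succeq0$ and $\sgn(M)=-1$ if $M\preceq0$. Set $\sgn(0)=0$ and $|M|=\sgn(M)M$. For $M\succeq0$, let $\mu(M)$ be its largest eigenvalue and $\lambda(M)$ its smallest positive eigenvalue (with $\lambda(0)=1$), and put $\|z\|_M^2=z^TMz$. A vector $z\in\mathbb R^{dn}$ has blocks $z_1,\dots,z_n\in\mathbb R^d$.

\subsection{Matrix-weighted Networks}

A matrix-weighted network $\mathcal G=(\mathcal V,\mathcal E,A)$ is a simple undirected graph on $\mathcal V=\{1,\dots,n\}$ in which each edge carries a nonzero symmetric matrix $A_{ij}=A_{ji}\in\mathbb R^{d\times d}$ that is positive or negative semi-definite. For all other pairs, $A_{ij}=0$. With $\mathcal N_i$ the set of neighbors of $i$, define
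\[
A=[A_{ij}],\qquad D_i=\sum_{j\in\mathcal N_i}|A_{ij}|,\qquad D=\diag\{D_1,\dots,D_n\},\qquad L=D-A.
\]
Let $w_i=|\mathcal N_i|\max_{j}\mu(|A_{ij}|)$, so that $D_i\preceq w_iI_d$. In \cite{pan} this number is written $\bar\mu_i|N_i|$.

\begin{defn}[\cite{panbip}]
The network is \emph{structurally balanced} if there are signs $s_i\in\{1,-1\}$ with $\sgn(A_{ij})=s_is_j$ on every edge. The associated \emph{gauge transformation} is $D^*=\diag\{s_1I_d,\dots,s_nI_d\}$.
\end{defn}

On a connected network the signs are unique up to reversing all of them. The following standard fact is all that we need about $L$.

\begin{lem}\label{lem:L}
For every matrix-weighted network and every $z\in\mathbb R^{dn}$,
\[
0\le z^TLz=\frac12\sum_{i}\sum_{j\in\mathcal N_i}\|z_i-\sgn(A_{ij})z_j\|_{|A_{ij}|}^2\le2\sum_iw_i\|z_i\|^2 .
\]
\end{lem}

\begin{proof}
Expanding the squares and using $A_{ij}=A_{ji}$ gives
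\[
\frac12\sum_i\sum_{j\in\mathcal N_i}\|z_i\pm\sgn(A_{ij})z_j\|_{|A_{ij}|}^2=z^T(D\pm A)z .
\]
The minus sign gives the equality. The plus sign gives $D+A\succeq0$, that is, $L\preceq2D$.
\end{proof}

\section{Leaderless Matrix-weighted Networks}

Agent $i$ has state $x_i(t)\in\mathbb R^d$ and broadcasts it at the instants $0=t_1^i,t_2^i,\dots$. Let $\widehat x_i(t)=x_i(t_k^i)$ for $t\in[t_k^i,t_{k+1}^i)$, and let $e=\widehat x-x$ be the measurement error. The protocol is
\begin{equation}\label{eq:LL}
\dot x(t)=-L\widehat x(t).
\end{equation}

\begin{defn}\label{def:bc}
On a structurally balanced network, the system \eqref{eq:LL} admits \emph{bipartite consensus} if for every $x(0)$ there is $v\in\mathbb R^d$ such that $x_i(t)\to s_iv$ for all $i\in\mathcal V$.
\end{defn}

Agent $i$ monitors the quantity
\begin{equation}\label{eq:g}
g_i=w_i\|e_i\|^2-\frac{\sigma_i}{4}\sum_{j\in\mathcal N_i}\|\widehat x_i-\sgn(A_{ij})\widehat x_j\|_{|A_{ij}|}^2 .
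\end{equation}
Its auxiliary variable and triggering instants are given by
\begin{equation}\label{eq:rule}
\dot\chi_i=-\beta_i\chi_i-\delta_ig_i,\qquad
t_{k+1}^i=\inf\{t>t_k^i:\ \theta_ig_i(t)>\chi_i(t)\},
\end{equation}
where $\widehat x_i$ is held at $x_i(t_k^i)$ inside the infimum and $\inf\emptyset=\infty$. This is the rule of \cite{pan}, which describes $t_{k+1}^i$ as the end of the interval on which $\theta_ig_i\le\chi_i$. The parameters satisfy
\begin{equation}\label{eq:par}
\sigma_i,\delta_i\in[0,1],\qquad\beta_i>0,\qquad\chi_i(0)>0,\qquad\theta_i>\frac{1-\delta_i}{\beta_i}\qquad(i\in\mathcal V).
\end{equation}
These are the conditions of \cite{pan}, except that $\sigma_i<1$ is required there. They imply $\theta_i>0$ and
\[
\kappa:=\min_i\Bigl\{\beta_i-\frac{1-\delta_i}{\theta_i}\Bigr\}>0 .
\]

Between events, $x$ is affine in $t$ and each $\chi_i$ solves a linear equation. Neither jumps at an event. The trajectory is therefore built one event at a time, with simultaneous events taken in any order. Let $\mathcal T$ be the interval of times reached after finitely many events. \emph{Zeno behavior} means that infinitely many events occur in bounded time; in its absence, $\mathcal T=[0,\infty)$. Derivatives below are taken between events.

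\begin{assum}\label{as:1}
The network $\mathcal G$ is connected and structurally balanced, and $\nul(L)=\range\{D^*(\mathbf 1_n\otimes I_d)\}$.
\end{assum}

Under this assumption, the orthogonal projection $\tilde x$ of $x(0)$ onto $\nul(L)$ has blocks
\begin{equation}\label{eq:limit}
\tilde x_i=s_iv,\qquad v=\frac1n\sum_js_jx_j(0).
\end{equation}

\begin{rem}
The definition of bipartite consensus in \cite{pan} also asks for a nonzero limit. This cannot hold for every initial state, as $x(0)=0$ shows. What is proved, there and here, is convergence to $\tilde x$, which is nonzero exactly when $v\ne0$.
\end{rem}

\begin{thm}\label{thm:1}
Let $\mathcal G$ satisfy Assumption~\ref{as:1}, and let the system \eqref{eq:LL} be triggered by \eqref{eq:g}--\eqref{eq:rule} with parameters satisfying \eqref{eq:par}. Then there is no Zeno behavior, and the system admits bipartite consensus. More precisely, with $\rho=\min\{\lambda(L),\kappa\}$,
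\begin{equation}\label{eq:rate}
\|x(t)-\tilde x\|^2\le\Bigl(\|x(0)-\tilde x\|^2+2\sum_i\chi_i(0)\Bigr)\exp(-\rho t),\qquad t\ge0 .
\end{equation}
\end{thm}

\begin{proof}
We work on $\mathcal T$. Put $a_i=\beta_i+\delta_i/\theta_i$. Between events $g_i\le\chi_i/\theta_i$, so $\dot\chi_i\ge-a_i\chi_i$. Hence
\begin{equation}\label{eq:chi}
\chi_i(t)\ge\chi_i(0)\exp(-a_it)>0,\qquad
g_i+\dot\chi_i=(1-\delta_i)g_i-\beta_i\chi_i\le-\kappa\chi_i .
\end{equation}

\emph{Convergence.} Let $\xi=x-\tilde x$ and $V=\frac12\|\xi\|^2+\sum_i\chi_i$. Both $\xi(0)$ and $\dot\xi=-L\widehat x$ are orthogonal to $\nul(L)$, and hence so is $\xi$. Thus $x^TLx=\xi^TL\xi\ge\lambda(L)\|\xi\|^2$. By $L\tilde x=0$, the identity \eqref{eq:polar}, and Lemma~\ref{lem:L} applied to $e$ and to $\widehat x$,
\begin{equation}\label{eq:key}
\xi^T\dot\xi=-x^TL\widehat x
=-\tfrac12x^TLx+\tfrac12\bigl(e^TLe-\widehat x^TL\widehat x\bigr)
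\le-\tfrac12\lambda(L)\|\xi\|^2+\sum_ig_i ,
\end{equation}
where the last step uses $\sigma_i\le1$. Adding $\sum_i\dot\chi_i$ and using \eqref{eq:chi} gives $\dot V\le-\rho V$. This proves \eqref{eq:rate} on $\mathcal T$.

\emph{No Zeno behavior.} Since $x$ is bounded on $\mathcal T$, so are its samples $\widehat x$, and therefore $\|\dot x\|\le c$ for some constant $c$. Since $g_i\le w_i\|e_i\|^2$, and $x_i$ and $\chi_i$ are continuous, agent $i$ cannot trigger while $\theta_iw_i\|e_i\|^2<\chi_i$. Any two consecutive events of agent $i$ therefore satisfy
\begin{equation}\label{eq:gap}
\chi_i(0)\exp(-a_it_{k+1}^i)\le\chi_i(t_{k+1}^i)
\le\theta_iw_i\|x_i(t_{k+1}^i)-x_i(t_k^i)\|^2
\le\theta_iw_ic^2(t_{k+1}^i-t_k^i)^2 .
\end{equation}
On a bounded time interval the left side is bounded away from zero, so each agent has finitely many events there. Hence $\mathcal T=[0,\infty)$.
\end{proof}

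\begin{rem}\label{rem:compare}
Young's inequality, as applied in \cite{pan}, gives the estimate \eqref{eq:key} with $\sigma_i$ replaced by $1$, but without the term coming from $-\frac12x^TLx$. Part of this term is then recovered from the slack $1-\sigma_i$. With $\sigma_{\max}=\max_i\sigma_i$, the result for the same function $V$ is $\dot V\le-k_3V$, where
\[
k_3=\min\Bigl\{\frac{(1-\sigma_{\max})\lambda(L)}{k_2},\frac\kappa2\Bigr\},\qquad
k_2=\max\Bigl\{2+\frac{\sigma_{\max}\|L\|}{\min_iw_i},\frac{2(1-\sigma_{\max})\|L\|}{\kappa\min_i\theta_iw_i}\Bigr\}.
\]
This recovery, equations (21)--(24) of \cite{pan}, has no counterpart in the proof above. Since $k_2\ge2$, we have $\rho\ge2k_3$. Moreover, $\rho$ does not depend on the $\sigma_i$, whereas $k_3\to0$ as $\sigma_{\max}\to1$.
\end{rem}

\begin{rem}
Assumption~\ref{as:1} was used only to write $\tilde x$ in the form \eqref{eq:limit}. For any network as in \S2.2, the same rule with parameters \eqref{eq:par} has no Zeno behavior and satisfies \eqref{eq:rate}, with $\tilde x$ the orthogonal projection of $x(0)$ onto $\nul(L)$.
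\end{rem}

\section{Leader-follower Matrix-weighted Networks}

Now let constant inputs $u_1=\dots=u_m=u_0\in\mathbb R^d$ act on the network. Input $l$ acts on agent $i$ through a symmetric matrix $B_{il}$ that is positive or negative semi-definite, and possibly zero. Let $B=[B_{il}]$, $u=\mathbf 1_m\otimes u_0$ and
\[
L_B=L+\diag\Bigl\{\sum_l|B_{1l}|,\dots,\sum_l|B_{nl}|\Bigr\}.
\]
The protocol is
\begin{equation}\label{eq:LF}
\dot x=\widehat q,\qquad\widehat q=-L_B\widehat x+Bu .
\end{equation}

\begin{defn}
The system \eqref{eq:LF} admits \emph{bipartite leader-follower consensus} if, for every $x(0)$, each $x_i(t)$ tends to $u_0$ or to $-u_0$.
\end{defn}

Following \cite{pan}, we keep the rule \eqref{eq:rule} and replace \eqref{eq:g} by
\begin{equation}\label{eq:gLF}
\begin{aligned}
g_i&=\gamma_i\|e_i\|^2-\sigma_i\|\widehat q_i\|^2,\\
\gamma_i&=n\Bigl(\sum_{j\in\mathcal N_i}\mu(|A_{ij}|)+\sum_l\mu(|B_{il}|)\Bigr)^2+n\sum_{j\in\mathcal N_i}\mu(|A_{ij}|)^2 .
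\end{aligned}
\end{equation}

\begin{assum}\label{as:2}
The network remains structurally balanced when the inputs are adjoined as nodes with a common sign. Equivalently, the signs $s_i$ can be chosen so that $B_{il}=s_i|B_{il}|$ for all $i,l$. In addition, $\sum_{i,l}|B_{il}|\succ0$.
\end{assum}

\begin{rem}
The common sign of the identical inputs is not spelled out in \cite{pan}. It is used there when $D^*(\mathbf 1_n\otimes u_0)$ is taken as the equilibrium, and \S5.2 shows that it cannot be dropped.
\end{rem}

\begin{thm}\label{thm:2}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let the system \eqref{eq:LF} be triggered by \eqref{eq:rule} and \eqref{eq:gLF} with parameters satisfying \eqref{eq:par}. Then there is no Zeno behavior, and the system admits bipartite leader-follower consensus. More precisely, $L_B\succ0$, and $\xi=x-D^*(\mathbf 1_n\otimes u_0)$ satisfies
\[
\|\xi(t)\|_{L_B}^2\le\Bigl(\|\xi(0)\|_{L_B}^2+\sum_i\chi_i(0)\Bigr)\exp(-\rho_Bt),\qquad t\ge0,
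\]
where $\rho_B=\min\{\lambda(L_B),\kappa\}$.
\end{thm}

\begin{proof}
Both summands of $L_B$ are positive semi-definite. If $z^TL_Bz=0$, then $Lz=0$, so $z_i=s_iv$ for some $v\in\mathbb R^d$. Then $\sum_{i,l}v^T|B_{il}|v=0$, which forces $v=0$. Thus $L_B\succ0$.

The two assumptions give $L_BD^*(\mathbf 1_n\otimes u_0)=Bu$, and hence $L_B\xi+\widehat q=-L_Be$. Denote the blocks of $L_B$ by $H_{ji}$, so that $H_{ii}=D_i+\sum_l|B_{il}|$ and $H_{ji}=-A_{ij}$ for $j\ne i$. By the Cauchy--Schwarz inequality,
\[
\|L_Be\|^2=\sum_j\Bigl\|\sum_iH_{ji}e_i\Bigr\|^2\le n\sum_i\sum_j\|H_{ji}\|^2\|e_i\|^2\le\sum_i\gamma_i\|e_i\|^2 .
\]
Polarization and $L_B^2\succeq\lambda(L_B)L_B$ now give the analogue of \eqref{eq:key}:
\[
\frac{d}{dt}\|\xi\|_{L_B}^2=2(L_B\xi)^T\widehat q
=-\|L_B\xi\|^2+\bigl(\|L_Be\|^2-\|\widehat q\|^2\bigr)
\le-\lambda(L_B)\|\xi\|_{L_B}^2+\sum_ig_i .
\]
The estimates \eqref{eq:chi} used only \eqref{eq:rule} and \eqref{eq:par}, so they still hold. Hence $V=\|\xi\|_{L_B}^2+\sum_i\chi_i$ satisfies $\dot V\le-\rho_BV$, which gives the stated bound on $\mathcal T$.

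Since $L_B\succ0$, the vectors $x$, $\widehat x$ and $\dot x$ are bounded on $\mathcal T$. Since $g_i\le\gamma_i\|e_i\|^2$, the chain \eqref{eq:gap} holds with $\gamma_i$ in place of $w_i$. So there is no Zeno behavior, and $\mathcal T=[0,\infty)$.
\end{proof}

\section{Examples}

Both examples can be checked by hand. They use two agents joined by the weight $A_{12}=-I_d$, with the values $\sigma_i=0.9$, $\delta_i=\beta_i=1$ and $\theta_i=\chi_i(0)=0.5$ from the leaderless simulation in \cite{pan}. Thus $\kappa=1$.

\subsection{Leaderless Matrix-weighted Networks}

Here $w_i=1$ and $\lambda(L)=\|L\|=2$. By Theorem~\ref{thm:1}, the two states converge to $\pm\frac12(x_1(0)-x_2(0))$, and \eqref{eq:rate} holds with $\rho=1$. The constants in Remark~\ref{rem:compare} are $k_2=3.8$ and $k_3=1/19$.

\subsection{Leader-follower Matrix-weighted Networks}

Attach one input $u_0\ne0$ to agent $1$ through $B_{11}=I_d$. Theorem~\ref{thm:2} gives $x_1\to u_0$ and $x_2\to-u_0$, with $\rho_B=(3-\sqrt5)/2$.

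Now attach a second copy of $u_0$ to agent $2$ through $B_{22}=I_d$. If the two inputs are treated as unrelated nodes, the enlarged network is a path, which is structurally balanced with the inputs on opposite sides. But $x_1=x_2=u_0/3$ is then an equilibrium of \eqref{eq:LF}, so leader-follower consensus fails. This is why Assumption~\ref{as:2} gives the inputs a common sign.

\section{Conclusion}

The two consensus theorems of \citet{pan}, under Assumption~\ref{as:1} and under Assumptions~\ref{as:1} and~\ref{as:2} respectively, follow from one short argument. Polarization bounds the derivative of the state energy by a decaying term plus $\sum_ig_i$, and the auxiliary variables absorb this sum. The positivity of the same variables keeps events apart on bounded intervals. As in \cite{pan}, no lower bound on the inter-event times that is uniform over $[0,\infty)$ is asserted. The identity \eqref{eq:polar} needs a symmetric Laplacian, so directed networks are not covered.

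\end{document}
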